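# A SHORT PROOF OF STRONG DUALITY FOR GENERALIZED SUBADDITIVE GENERATOR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moazzez and Cheung proved that, for a mixed integer linear program with rational data, a finite optimal value is attained by a subadditive generator function and infeasibility is certified by a ray generator function. We give a short proof that uses only Farkas' lemma, basic solutions of linear programs and Cramer's rule. It needs no convex hulls and no cutting planes, and it gives the parameters of both functions by explicit formulas.

*Key words and phrases.* Subadditive Duality, Generator Functions, Certificate of Optimality, Exact Penalty, Mixed Integer Programming.

## 1. Introduction

To confirm that a solution of a mixed integer linear program is optimal, one needs a lower bound equal to its cost. Subadditive duality supplies such bounds, but its dual objects are functions, so it is useful to have a sufficient family described by few parameters. Klabjan [9] found one, the generator functions, for pure integer programs with non-negative data. Moazzez and Cheung extended the family to all rational mixed integer linear programs and proved strong duality for it [11, Theorem 3.6]. This is the theorem that we prove again here.

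The proof in [11] rests on three steps. By Meyer's theorem [10], the convex hull of the non-negative mixed integer solutions of $Ax\le b$ is a polyhedron. The convex hull of the solutions of $Ax=b$ is a face of it [11, Appendix A]. Linear programming duality, applied to an inequality description of this face, then yields the generator function. Angulo, Kocuk and Morán [1, Theorems 1 and 2] give a streamlined argument along the same lines in a conic setting. They assume a finite description of the hull, which in the linear case again comes from Meyer's theorem.

Our proof uses none of these steps. A generator function charges a price for the slack $b-Ax$. Once the integer variables are fixed, only basic solutions matter, and at a basic solution a nonzero slack is at least $1/\Delta$, where $\Delta$ is a determinant bound. Raising the linear programming prices by $\Delta$ times the integrality gap therefore makes slack unprofitable.

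The ingredients have precedents. The Lagrangian reading of generator functions appears in [9] and [1], and the relaxation involved is the semi-Lagrangian relaxation of Beltran, Tadonki and Vial [2]. The lower bound that we prove is an exact penalty statement of the kind established by Blair and Jeroslow [5] and by Feizollahi, Ahmed and Sun [7]. Gu, Ahmed and Dey [8] bound the encoding size of such penalties. Dividing the gap by the least nonzero violation is a known device for pure integer programs; see [13, Lemma 2.1], and also [6, 7]. With continuous variables there need not be a least nonzero violation, which is why we pass to basic solutions first. Bhardwaj, Narayanan and Pathapati [4, Proposition 10] also use bases of the continuous columns and their determinants. They apply them to objective values, in a limiting argument that relies on Meyer's lower semicontinuity theorem for the value function. Applying the determinant bound to the slack avoids both the limit and that theorem. None of the results just mentioned is used below.

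Section 2 contains the definitions and Section 3 the proof. Section 4 discusses the hypotheses and the certificate obtained.

## 2. Preliminaries

Let $A\in\mathbb Q^{m\times n}$ have columns $a_i$, $i\in N=\{1,\dots,n\}$, and let $b\in\mathbb Q^m$, $c\in\mathbb Q^n$. Partition $N$ into $I$ and $C$, and put $X=\mathbb Z_+^I\times\mathbb R_+^C$. We study

$$z^*=\inf\{c^Tx:\ Ax=b,\ x\in X\}.\tag{MILP}$$

Its subadditive dual (SD) maximizes $F(b)$ over the subadditive functions $F$ on $M(A)=\{Ax:x\in X\}$ that satisfy

$$F(0)=0,\qquad F(a_i)\le c_i\quad(i\in I),\qquad \limsup_{\delta\to0^+}\frac{F(\delta a_i)}{\delta}\le c_i\quad(i\in C).$$

For $E\subseteq N$, let $X_E$ be the set of points of $X$ that vanish outside $E$. Given $\alpha\in\mathbb R^m$ and $K\subseteq\mathbb R^m$, call $(\alpha,E,K)$ *admissible* if

$$\alpha^Ta_i\le c_i\ \text{ for all } i\notin E,\qquad Ax\in K\ \text{ for all } x\in X_{N\setminus E}.$$

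**Definition 2.1.** [11] The *generator function* of an admissible triple is

$$F_{\alpha,E,K}(\ell)=\alpha^T\ell-\sup\{(A^T\alpha-c)^Tx:\ x\in X_E,\ \ell-Ax\in K\}.$$

The *ray generator function* $G_{\beta,E,K}$ is defined in the same way, with $\beta$ in place of $\alpha$ and $0$ in place of $c$, both in the formula and in the admissibility condition.

In [11] the supremum is written as a maximum; Remark 4.2 shows that this makes no difference to the result. Introducing the slack $s=\ell-Ax$, we can write

$$F_{\alpha,E,K}(\ell)=\inf\{c^Tx+\alpha^Ts:\ Ax+s=\ell,\ x\in X_E,\ s\in K\}.\tag{2.1}$$

With $\inf\emptyset=+\infty$, this makes sense for every $\ell\in\mathbb R^m$.

We use two facts from linear programming (see [3, 12]).

**Theorem 2.2.** (Farkas) *Exactly one of the following exists: a vector $y\in\mathbb Q^m$ with $A^Ty\le c$, or a vector $d\in\mathbb Q^n_+$ with $Ad=0$ and $c^Td<0$.*

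**Theorem 2.3.** (Basic solutions) *Let $H$ have $m$ rows and rank $m$. If $\min\{g^Tw:Hw=h,\ w\ge0\}$ is feasible and bounded below, then for some nonsingular $m\times m$ submatrix $B$ of $H$ it has an optimal solution equal to $B^{-1}h$ on the columns of $B$ and to zero elsewhere.*

Fix a positive integer $q$ such that $qA$ and $qb$ are integral. Let $\Delta\ge1$ be the largest absolute value of an $m\times m$ minor of $q\,[\,A_C\ \ \mathrm{Id}_m\,]$, where $A_C$ consists of the columns indexed by $C$. We write $\mathbf 1$ for the all-ones vector in $\mathbb R^m$.

## 3. Strong Duality for Generator Functions

The first lemma is the easy direction, and its argument is the one used for single columns in [11].

**Lemma 3.1.** *If $(\alpha,E,K)$ is admissible, then $F_{\alpha,E,K}(Ax)\le c^Tx$ for all $x\in X$.*

*Proof.* Set the components of $x$ outside $E$ to zero, and compensate with the slack $s=\sum_{i\notin E}a_ix_i\in K$. The resulting pair is feasible in (2.1) for $\ell=Ax$. Its cost is at most $c^Tx$, since $\alpha^Ta_i\le c_i$ for $i\notin E$. □

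The second lemma says that small nonzero slacks can be ignored. Let

$$S=\{(x,s)\in X\times\mathbb R^m_+:\ Ax+s=b\}.$$

**Lemma 3.2.** *Let $f$ be a linear function that is bounded below on $S$. For each $(x,s)\in S$ there is $(x',s')\in S$ such that $f(x',s')\le f(x,s)$ and either $s'=0$ or $\mathbf 1^Ts'\ge1/\Delta$.*

*Proof.* Keep $x'_I=x_I$ and minimize $f$ subject to

$$qA_Cx'_C+qs'=q(b-A_Ix_I),\qquad x'_C\ge0,\quad s'\ge0.$$

This linear program is feasible and bounded below, and its matrix has rank $m$. Take a basic optimal solution, with basis matrix $B$. The matrix and the right hand side are integral, so by Cramer's rule each component of $s'$ is an integer multiple of $1/|\det B|$. Hence each nonzero component is at least $1/\Delta$. □

The theorem of [11] asserts the existence of suitable $\alpha$ (or $\beta$), $E$ and a finitely generated convex cone $K$. We prove it for the same cone and the same rule for $E$ as in the proof given there.

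**Theorem 3.3.** (Strong Duality) *Let $K=\mathbb R^m_+$.*

1. *Suppose that (MILP) is feasible and $z^*$ is finite. Then there is a rational $y$ with $A^Ty\le c$. For any such $y$ and any $t\ge\Delta\,(z^*-y^Tb)$, put*
$$\alpha=y+t\mathbf 1,\qquad E=\{i:\alpha^Ta_i>c_i\}\cup\{i:a_i\not\ge0\}.$$
*Then $F=F_{\alpha,E,K}$ satisfies $F(b)=z^*$ and $F(0)=0$, and it is feasible for (SD).*

2. *Suppose that (MILP) is infeasible. Put*
$$\beta=\mathbf 1,\qquad E=\{i:\beta^Ta_i>0\}\cup\{i:a_i\not\ge0\}.$$
*Then $G_{\beta,E,K}(b)\ge1/\Delta>0$.*

*Proof.* Both triples are admissible by the choice of $E$.

(1) If there were no $y$, Theorem 2.2 would give $d\ge0$ with $Ad=0$ and $c^Td<0$, which we may scale to be integral. Adding positive integer multiples of $d$ to a feasible point would give $z^*=-\infty$. So $y$ exists. Every feasible $x$ has $c^Tx\ge y^TAx=y^Tb$, so $z^*\ge y^Tb$ and $t\ge0$.

Whenever $x\ge0$ and $Ax+s=\ell$, we have

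$$c^Tx+\alpha^Ts\ \ge\ y^TAx+y^Ts+t\,\mathbf 1^Ts\ =\ y^T\ell+t\,\mathbf 1^Ts.\tag{3.1}$$

Thus $F(\ell)\ge y^T\ell$. Together with Lemma 3.1, this shows that $F$ is finite on $M(A)$, that $F(0)=0$ and that $F(b)\le z^*$.

By (3.1), the function $f(x,s)=c^Tx+\alpha^Ts$ is bounded below on $S$. Given $(x,s)\in S$, take $(x',s')$ from Lemma 3.2. If $s'=0$, then $x'$ is feasible for (MILP), and $f(x',s')=c^Tx'\ge z^*$. Otherwise (3.1) gives

$$f(x',s')\ge y^Tb+t/\Delta\ge z^*.$$

So $f\ge z^*$ on $S$, and $F(b)\ge z^*$ by (2.1).

Finally, $F$ is subadditive because feasible pairs in (2.1) can be added. The other constraints of (SD) are Lemma 3.1 for the unit vectors $e_i$, $i\in I$, and for the vectors $\delta e_i$, $i\in C$.

(2) No point of $S$ has zero slack. Lemma 3.2 with $f(x,s)=\mathbf 1^Ts$ therefore gives $\mathbf 1^Ts\ge1/\Delta$ on all of $S$. Now apply (2.1) with $c=0$. □

## 4. Properties of the Certificate

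**Remark 4.1.** The statement in [11] leaves the finiteness of $z^*$ implicit, but the conclusion requires it. Suppose that (MILP) is feasible and $z^*=-\infty$. No $y$ satisfies $A^Ty\le c$, since it would give $z^*\ge y^Tb$. So there is an integral $d\ge0$ with $Ad=0$ and $c^Td<0$. By Lemma 3.1, every generator function then has $F(0)\le c^Td<0$. The same lemma shows that the equality $F(b)=z^*$ still holds in this case.

**Remark 4.2.** In Theorem 3.3 we may take $t$ rational. The infimum in (2.1) is then attained for every $\ell$ that has a feasible pair. Indeed, for fixed $x_I$ the remaining linear program is bounded below by (3.1), so we may restrict to basic solutions. For a basis $B$, the cost has the form $\gamma_B+g_B^Tx_I$, where $g_B$ is rational and neither $\gamma_B$ nor $g_B$ depends on $x_I$. These costs are bounded below and lie in finitely many arithmetic progressions, so one of them is least. The same argument applies to $G_{\mathbf 1,E,K}$.

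**Remark 4.3.** In part (2) the value $G_{\beta,E,K}(b)$ is finite whenever $b\ge0$, because $(x,s)=(0,b)$ is feasible. As in [11], one can arrange $b\ge0$ by changing the signs of rows. For the original system, this amounts to replacing $K$ by an orthant containing $b$ and $\beta$ by the sign vector of that orthant.

**Remark 4.4.** One can write down $\alpha$ without knowing $z^*$. For any feasible point $\hat x$, the choice $t=\Delta(c^T\hat x-y^Tb)$ is allowed in part (1), and $\hat x$ is optimal exactly when $F(b)=c^T\hat x$. A non-negative column stays outside $E$ exactly when its reduced cost $c_i-y^Ta_i$ is at least $t\,\mathbf 1^Ta_i$. Like [11, Theorem 3.6], our theorem gives no bound on $|E|$, and other optimal choices of $\alpha$ may lead to smaller sets.

The next example shows that the factor $\Delta$ cannot be lowered in general.

**Example 4.5.** For an integer $k\ge1$, consider

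$$\begin{array}{ll}\min & x_1\\ \text{s.t.} & x_1+2x_2+kx_3=1\\ & x_1+2x_2+(k-1)x_3=1\\ & x_1,x_2\in\mathbb Z_+,\ x_3\ge0.\end{array}$$

The only feasible point is $(1,0,0)$, so $z^*=1$. With $q=1$ we have $\Delta=k$, and $y=0$ is an optimal dual solution of the linear relaxation. Theorem 3.3 shows that $\alpha=t\mathbf 1$ gives $F(b)=1$ for $t\ge k$. If $0<t<k$, then $3\in E$, and the pair $x=(0,0,1/k)$, $s=(0,1/k)$ shows that $F(b)\le t/k<1$.

## 5. Summary and Conclusion

For rational mixed integer linear programs, strong duality of generator functions follows from the fact that a basic solution cannot have a small nonzero slack. When the optimal value is finite, any feasible dual solution $y$ of the linear relaxation gives the optimal parameter $\alpha=y+\Delta(z^*-y^Tb)\mathbf 1$. When the program is infeasible, $\beta=\mathbf 1$ certifies this. Neither case requires a description of the mixed integer hull.
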